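# Most Local Minima of Mildly Overparameterized ReLU Networks Are Nearly Global

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the number of activation regions of a ReLU network that contain poor local minima with the number that contain global minima. Consider a two-layer network of width $m$, with roughly balanced output signs, on $n$ generic inputs of dimension $d$ and with arbitrary labels. Suppose that $md\ge C\epsilon^{-1}n\log(en/d)$. We show that, among the regions containing a local minimum, differentiable or not, all but an $e^{-c\epsilon md}$ fraction contain only local minima that fit more than $(1-\epsilon)n$ labels exactly. For fixed $\epsilon$, the number of parameters is optimal up to the logarithm, and the exponent is optimal up to a constant. For leaky ReLU networks on Gaussian inputs with $d\ge\sqrt n$, one more logarithm makes almost all local minima exactly global. We also extend the count to deep leaky ReLU networks.

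## 1 Introduction

A long-standing explanation for the success of neural network training is that poor local minima exist but are vastly outnumbered by good ones. Dauphin et al. (2014) and Choromanska et al. (2015a) argued that local minima concentrate in a narrow band above the global minimum, and that those outside the band are exponentially rare. Their arguments replace the network by a Gaussian field or a spin glass. Removing the assumptions behind this replacement was posed as an open problem by Choromanska et al. (2015b). In this article we prove a statement of this kind for the empirical loss of a ReLU network, with no distributional assumption and a nearly minimal number of parameters.

Some counting is unavoidable, since bad local minima are common for piecewise linear activations (Safran & Shamir, 2018; He et al., 2020). Guarantees for the whole landscape usually need a layer about as wide as the dataset (Nguyen & Hein, 2017; Venturi et al., 2019) or a modified model (Soudry & Carmon, 2016). Finer descriptions are available for teacher-student population losses (Huang et al., 2026).

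Karhadkar et al. (2024) proposed to count *activation regions*, the sets of parameters on which the activations over the dataset are constant. They showed that, for generic data and $md\gtrsim n$, most binary matrices are not the activation pattern of a bad differentiable local minimum. When $d\ll n$, however, most binary matrices are not the pattern of any parameter. They compared regions with local and global minima only for univariate inputs, at width of order $n\log n$.

This comparison is the essential one. Even if most non-empty regions contain no bad local minimum, they may contain no local minimum at all, and a typical local minimum could still be bad. We carry out the comparison in every dimension and at widths far below $n$.

### 1.1 Contributions

We count local minima by their activation patterns. Write $\lambda=\log(en/d)$.

- Theorem 7 shows that, for generic inputs, the number of regions with a local minimum that misses at least $s$ labels is at most $\exp(Cn\lambda-cmds/n)$ times the number of regions with a global minimum. Non-differentiable minima are included. For bounded labels, a typical local minimum therefore has mean squared error $O(n\lambda/(md))$ (Corollary 8). Proposition 9 shows that the rate $mds/n$ is sharp.
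- Theorem 12 shows that, for leaky ReLU and Gaussian inputs with $d\ge\sqrt n$, almost all local minima are exactly global once $md\ge Cn\lambda^2$. For ReLU, almost all fit every point at which some neuron is active.
- Theorem 13 extends the comparison to deep pyramidal leaky ReLU networks with full-rank lower layers and a wider last hidden layer. Only realizable patterns are counted, and widths of order $\sqrt n\log n$ can suffice.
- Theorem 14 gives a version of Theorem 12 for differentiable minima, with regions weighted by volume.

### 1.2 Relation to prior works

The closest result is that of Soudry & Hoffer (2017). They compare the volume of regions containing differentiable local minima of constant classification error with the volume of regions containing global minima. They assume one hidden layer, Gaussian inputs, $d\gtrsim\sqrt n$ and $md\gtrsim n\log^4n$, and leave general non-differentiable minima open. Replacing volume by the count of Karhadkar et al. (2024) lets us drop Gaussianity, differentiability and the restriction on $d$. In their own measure, for leaky ReLU and fixed output signs, we reduce the error threshold to zero and $\log^4n$ to $\log^2n$. Boursier et al. (2026) count regions for the regularized loss, where their guarantee needs width $\min(n^d,2^n)$ up to a logarithm.

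We borrow several ideas. That a bad differentiable minimum on generic data forces a low-rank block in the activation matrix is due to Soudry & Hoffer (2017). First-order conditions at kinks were studied by Yun et al. (2019). Our interpolating networks follow Baum (1988) and Bubeck et al. (2020), and write a gated linear unit as a difference of two ReLUs, as in Mishkin et al. (2022). Encoding a cell of an arrangement by an extreme point is standard in sample compression (Ben-David & Litman, 1998). The main new step is Proposition 6, which constrains all poor local minima, smooth or not, for all labels at once.

## 2 Preliminaries

Throughout, $1\le d<n$, and $C,c$ denote positive absolute constants that may change between occurrences. The inputs are $X=(x_1,\dots,x_n)$ with $x_j\in\mathbb R^{d+1}$. In a network *with biases*, the last coordinate of each $x_j$ is $1$. In a network *without biases*, all coordinates are free. Statements cover both cases unless we specify one. A property holds for *generic* $X$ if it holds outside a proper algebraic subset of the space of free coordinates. Generic inputs are in general position, meaning that any $d+1$ of them are linearly independent.

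Fix $\alpha\in[0,1)$ and let $\sigma(t)=\max(t,\alpha t)$. This is the ReLU for $\alpha=0$ and the leaky ReLU otherwise. The model and the loss are
$$F(W,v,x)=\sum_{i=1}^m v_i\,\sigma(\langle w_i,x\rangle),\qquad \mathcal L(W,v)=\tfrac12\|u\|^2,\qquad u_j=F(W,v,x_j)-y_j .$$
The vector $v$ ranges over a fixed open orthant with at least $m/3$ positive and at least $m/3$ negative entries. We call neuron $i$ positive or negative according to the sign of $v_i$. All results also hold with $v$ frozen. The point $x_j$ is *misfit* if $u_j\neq0$.

The *pattern* of $w$ is $a(w)=(\mathbf 1[\langle w,x_j\rangle>0])_{j\in[n]}$. For a pattern $a$, put $\tilde a_j=\alpha+(1-\alpha)a_j$. The *activation region* of $A\in\{0,1\}^{m\times n}$ is the set of $(W,v)$ such that $a(w_i)$ is the $i$th row of $A$ for every $i$. As in Karhadkar et al. (2024, Section 4.1), every parameter belongs to exactly one region, including those where $\mathcal L$ is not differentiable. In the variables $|v_i|w_i$, each region is convex and $\mathcal L$ is convex on it. Hence all local minima in a region have the same loss.

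A *chamber* is the pattern of a vector $w$ orthogonal to no $x_j$. Its *cone* is the open set of all such $w$ with that pattern. For $k\ge1$ points in general position, the number of chambers is
$$T(k)=2\sum_{l=0}^{d}\binom{k-1}{l}$$
(Cover, 1965). Set $T(0)=1$ and $T=T(n)$. The pattern of any $w\ne0$ is a chamber, because the points orthogonal to $w$ are independent and a small perturbation makes them inactive. So the number $T_*$ of patterns of one neuron is $T$ or $T+1$, and there are $T_*^m$ non-empty regions. Note that $T+2\le e^{3d\lambda}$.

**Lemma 1.** *We have $T(n-t)\le e^{-td/(2n)}T$ for $0\le t\le n$, and $T(n-t)\ge e^{-4td/n}T$ for $0\le t\le n/2$.*

*Proof.* Let $k\ge2$, and let $K$ be uniform among the subsets of $[k-1]$ of size at most $D=\min(d,k-1)$. Then
$$\frac{T(k-1)}{T(k)}=\mathbb P(k-1\notin K)=1-\frac{\mathbb E|K|}{k-1}.$$
Since $\binom{k-1}{l}\le\binom{k-1}{D-l}$ for $l\le D/2$, we have $\mathbb E|K|\ge D/2$. So the ratio is at most $1-d/(2n)$ for $k\le n$, as is $T(0)/T(1)=1/2$. Also $\mathbb E|K|\le\min(d,(k-1)/2)$, so the ratio is at least $e^{-2d/(k-1)}$. Multiplying over $k$ gives both claims. ∎

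**Lemma 2.** *At a local minimum with $s$ misfit points, $\|u\|^2\le s\|y\|_\infty^2$.*

*Proof.* Rescaling $W$ rescales the output $u+y$, so $\langle u,u+y\rangle=0$. Hence $\|u\|^2=-\langle u,y\rangle\le\|u\|\sqrt s\,\|y\|_\infty$. ∎

We compare two collections of regions, neither of which depends on the labels:

- $\mathcal B_s$ consists of the regions that, for *some* $y$, contain a local minimum with at least $s$ misfit points.
- $\mathcal U$ consists of the regions that, for *every* $y$, contain a point of zero loss.

We will also use the following bound (Pollack & Roy, 1993):
$$M\text{ real polynomials of degree at most }D\text{ in }p\text{ variables attain at most }(CMD)^p\text{ sign vectors in }\{-,0,+\}^M.\tag{1}$$

## 3 Shallow ReLU networks: counting local minima against global minima

Proofs for this section are in Appendix A. We begin with global minima. Prescribing the patterns of $O(n/d)$ neurons suffices for interpolation, whatever the other neurons do.

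**Proposition 3.** *If $X$ is in general position and $m\ge12n/d$, then $|\mathcal U|\ge e^{-Cn\lambda}T_*^m$.*

This fraction is tiny, but it does not decrease with $m$. It therefore suffices to show that each neuron makes a poor local minimum less likely by a factor $e^{-cds/n}$.

As a function of $w_i$, the loss has a kink along each hyperplane $x_j^\perp$. The kink is convex if $v_iu_j>0$ and concave if $v_iu_j<0$. Only convex kinks can hold a neuron in place.

**Lemma 4.** *Let $X$ be arbitrary, let $(W,v)$ be a local minimum, let $i\in[m]$ and put $a=a(w_i)$. There are a set $Y_i\subseteq\{j:\langle w_i,x_j\rangle=0,\ v_iu_j>0\}$ indexing linearly independent points and a vector $b_i\in\mathbb R^n$ such that*
$$b_{ij}=\tilde a_j\ \text{ for } j\notin Y_i,\qquad \sum_{j=1}^n b_{ij}u_jx_j=0 .$$

Generic data cannot satisfy many independent relations of this form.

**Lemma 5.** *The following holds for generic $X$. Let $S\subseteq[n]$, and let $u_j\ne0$ for $j\in S$. Let $B\in\mathbb R^{r\times S}$ have rank $r$ and at most $f$ entries outside $\{\alpha,1\}$. If $\sum_{j\in S}B_{ij}u_jx_j=0$ for all $i\in[r]$, then $rd\le|S|+f$.*

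For the neurons of one of the two signs, at least half of the misfit points give concave kinks. Such a neuron has two options. If $Y_i$ is large, it lies on nearly $d$ hyperplanes, all taken from one half of the data, and few patterns allow this. If $Y_i$ is small, Lemma 5 shows that its activations on the concave points are determined by a few of them. In both cases its pattern is confined to a small set. Borrowing a term from combinatorics, we call these sets *containers*.

**Proposition 6.** *For generic $X$ and $s\in[n]$, there is a family of at most $e^{Cn\lambda}$ sets of patterns, each of size at most $e^{-cds/n}T$, with the following property. For every $y$ and every local minimum with at least $s$ misfit points, some set in the family contains the patterns of all positive neurons or the patterns of all negative neurons.*

Propositions 3 and 6 give our main result.

**Theorem 7.** *For generic $X$, all $m\ge12n/d$ and all $s\in[n]$,*
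$$|\mathcal B_s|\le\exp\Big(Cn\lambda-c\,\frac{mds}{n}\Big)\,|\mathcal U| .$$

**Corollary 8** (Most local minima are nearly global). *Let $X$ be generic, let $y$ be arbitrary and let $\epsilon\in(0,1)$. Suppose that*
$$md\ge\frac{C}{\epsilon}\,n\log\frac{en}{d}.$$
*Choose a region uniformly among those that contain a local minimum of $\mathcal L$. With probability at least $1-e^{-c\epsilon md}$, every local minimum in it fits more than $(1-\epsilon)n$ labels exactly and satisfies $\frac1n\|u\|^2\le\epsilon\|y\|_\infty^2$.*

The outputs of the network lie in finitely many subspaces of dimension at most $m(d+1)$. Fitting $(1-\epsilon)n$ generic labels thus requires $m(d+1)\ge(1-\epsilon)n$. For fixed $\epsilon$, the condition on the width is therefore optimal up to the logarithm. The exponent cannot be improved either.

**Proposition 9.** *Consider ReLU networks with biases, and let $m\ge 12n/d$ and $n/d\le s\le n/2$. On a non-empty open set of inputs $X$,*
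$$|\mathcal B_s|\ge\exp\Big(-Cn\lambda-C\,\frac{mds}{n}\Big)\,|\mathcal U| .$$

## 4 Shallow networks: from nearly global to global minima

We now ask when a typical local minimum has no misfit points at all. Proofs are in Appendix B. Small sets of misfit points arise in only one way.

**Lemma 10.** *Let $X$ be in general position. If a local minimum has between $1$ and $d+1$ misfit points, then $\alpha=0$ and no neuron is active at any of them.*

For leaky ReLU, all bad local minima therefore lie in regions of $\mathcal B_{d+2}$. Theorem 7 gives the following.

**Corollary 11.** *Let $\alpha>0$, let $X$ be generic and let $m\ge C(n/d)^2\lambda$. For every $y$, at most an $e^{-cmd^2/n}$ fraction of the regions that contain a local minimum contain a bad one.*

The datasets of Proposition 9 contain a tight cluster, which neurons can easily avoid cutting. Gaussian inputs have no such cluster, and a nearly linear number of parameters then suffices.

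**Theorem 12** (Most local minima are global). *Consider networks without biases, with iid inputs $x_j\sim\mathcal N(0,I_{d+1})$ and $\sqrt n\le d<n$. With probability at least $1-Ce^{-cd}$, for all $m\ge12n/d$,*
$$|\mathcal B_{d+2}|\le\exp\big(Cn\lambda-c\,md/\lambda\big)\,|\mathcal U| .$$
*In particular, let $md\ge Cn\lambda^2$ and let $y$ be arbitrary, possibly depending on $X$. In all but an $e^{-cmd/\lambda}$ fraction of the regions that contain a local minimum:*

- *if $\alpha>0$, every local minimum has zero loss;*
- *if $\alpha=0$, every local minimum has at most $d+1$ misfit points and fits each point at which some neuron is active.*

## 5 Extension to deep networks

Let $\alpha>0$ and $L\ge3$. Consider an $L$-layer network with biases in its hidden layers, input dimension $d_0$, and widths
$$d_0\ge d_1\ge\dots\ge d_{L-2}=d,\qquad d_{L-1}=m .$$
Let $\theta\in\mathbb R^P$ collect the parameters of the first $L-2$ layers. As in Nguyen & Hein (2017), we impose a rank condition: $\theta$ ranges over the open dense set on which these $L-2$ weight matrices have full rank. The output weights are as before, and all layers are trained. A region is now specified by the patterns of all hidden layers. The sets $\mathcal B_s$ and $\mathcal U$ are defined as in Section 2.

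**Theorem 13.** *For generic $X$, all $m\ge12n/d$ and all $s$ with $C\max(n\log n,P)/d\le s\le n$,*
$$|\mathcal B_s|\le\exp\Big(C(n+LP)\log(mn)-c\,\frac{mds}{n}\Big)\,|\mathcal U| .$$

For example, fix $L$ and $\epsilon$, and take $d_0=\dots=d_{L-2}=\lceil\sqrt n\rceil$. For large $n$, the conclusion of Corollary 8 holds when $m\ge C\epsilon^{-1}L^2\sqrt n\log n$, which needs only $O(n\log n)$ parameters. The proof is in Appendix C.

## 6 Volumes of activation regions

For a collection $\mathcal A$ of regions of a shallow network, let $\operatorname{vol}(\mathcal A)$ be the probability that a standard Gaussian matrix $W$ lies in one of them. Define $\mathcal B_s^\circ$ like $\mathcal B_s$, but using only local minima at which no preactivation vanishes.

**Theorem 14.** *In the setting of Theorem 12, suppose that $d^2\ge Cn\lambda$. With probability at least $1-C/n$, for all $m\ge12n/d$,*
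$$\operatorname{vol}(\mathcal B^\circ_{d+2})\le\exp\big(Cn\log n-c\,md/\lambda\big)\operatorname{vol}(\mathcal U).$$

For $\alpha>0$, the left side accounts for every bad local minimum in the interior of a region. The ratio of the two volumes is exponentially small once $md\ge Cn\log^2n$. The proof is in Appendix D.

## 7 Conclusion

Counted by activation region, almost all local minima of a mildly overparameterized ReLU network lie in a band just above zero loss. Up to a logarithm, the height of the band is at most the ratio of samples to parameters. This holds for generic inputs in every dimension, for all labels, and for non-differentiable minima.

Several questions remain. We do not know whether the logarithm in Corollary 8 is necessary, or whether the conclusion of Theorem 12 holds for all generic inputs. Theorem 13 does not cover plain ReLU or rank-deficient lower layers. Finally, our counts do not measure basins of attraction, so they do not by themselves imply that gradient descent finds a good minimum.

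## A Details on counting local and global minima

**Proof of Proposition 3.** Partition $[n]$ into $\lceil n/d\rceil$ blocks of size at most $d$. For a block $J$, general position gives a vector $w$ orthogonal to exactly the points of $J$, and a vector $z$ with $\langle z,x_j\rangle=1$ for $j\in J$. For small $t>0$, the vectors $w\pm tz$ define chambers $a^\pm$ with $a^+-a^-=\mathbf 1_J$.

Assign one positive and one negative neuron to each of $a^+$ and $a^-$. We can do this for all blocks, since $m/3\ge2\lceil n/d\rceil$. Every vector is a difference of two vectors in a given open cone. Hence the pair assigned to a chamber $a$ can output $(\tilde a_j\langle q,x_j\rangle)_j$ for any $q\in\mathbb R^{d+1}$. Using $q$ for $a^+$ and $-q$ for $a^-$, the four neurons output
$$\big((1-\alpha)\mathbf 1_J(j)\langle q,x_j\rangle\big)_j ,$$
which is an arbitrary vector supported on $J$.

Together, the assigned neurons can output any vector of $\mathbb R^n$ while staying in their open cones. The other patterns are arbitrary, so $|\mathcal U|\ge T_*^{m-4\lceil n/d\rceil}\ge e^{-Cn\lambda}T_*^m$. ∎

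**Proof of Lemma 4.** Let $Z=\{j:\langle w_i,x_j\rangle=0\}$, let $Z^+=\{j\in Z:v_iu_j>0\}$, and put $p=\sum_j\tilde a_ju_jx_j$. The one-sided derivative of $\mathcal L$ as $w_i$ moves in direction $z$ is
$$v_i\langle p,z\rangle+(1-\alpha)\sum_{j\in Z}v_iu_j\max(\langle z,x_j\rangle,0),$$
and it is nonnegative. If $z$ is orthogonal to the points of $Z^+$, the sum is nonpositive, so $v_i\langle p,z\rangle\ge0$. The same holds for $-z$. Thus $p$ lies in the span of the points of $Z^+$.

Let $Y_i\subseteq Z^+$ index a basis of this span, and write $p=\sum_{j\in Y_i}\mu_jx_j$. Set $b_{ij}=\tilde a_j-\mu_j/u_j$ for $j\in Y_i$, and $b_{ij}=\tilde a_j$ otherwise. ∎

**Proof of Lemma 5.** Fix $S$, $r\le n$, the positions of $f$ unrestricted entries of $B$, and the values in $\{\alpha,1\}$ of the other entries. There are finitely many such choices. Suppose that $rd>|S|+f$, and let $N$ be the number of free coordinates of $X$.

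The triples $(X,u,B)$ satisfying the hypotheses form a semialgebraic set. The pair $(u,B)$ has $|S|+f$ free coordinates. For each such pair, $B\operatorname{diag}(u)$ has rank $r$, so each of the first $d$ rows of $X$ satisfies $r$ independent linear equations. The set of triples therefore has dimension at most $|S|+f+N-rd<N$.

Projection does not increase the dimension of a semialgebraic set, and Zariski closure preserves it (Bochnak et al., 1998, Section 2.8). So the corresponding $X$ lie in a proper algebraic set. We exclude the finite union of these sets. ∎

**Proof of Proposition 6 for $d\ge32$.** Put $k=\lceil7d/8\rceil$.

*Step 1: structure of a local minimum.* Let $S$ be the set of misfit points, with $|S|\ge s$. Let $Q$ be the larger of $\{j:u_j>0\}$ and $\{j:u_j<0\}$, and let $R=S\setminus Q$. Then $|Q|\ge s/2$ and $|R|\le\min(|Q|,n/2)$.

Let $I$ be the set of neurons with $v_iu_j<0$ for $j\in Q$. It consists of all positive neurons or of all negative neurons. For $i\in I$, Lemma 4 gives $Y_i\subseteq R$. Call $i\in I$ *pinned* if $|Y_i|\ge k$, and *loose* otherwise.

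Let $r$ be the rank of the vectors $(b_{ij})_{j\in S}$ over all loose $i$. Applying Lemma 5 to $r$ independent ones gives $rd\le|S|+7rd/8$, so $r\le8|S|/d$. Since $Y_i\cap Q=\emptyset$, the vector $b_i$ agrees with $\tilde a(w_i)$ on $Q$. Hence the span $\Lambda\subseteq\mathbb R^Q$ of the vectors $\tilde a(w_i)|_Q$, for loose $i$, satisfies
$$\dim\Lambda\le\min(8n/d,\ 16|Q|/d).\tag{2}$$

*Step 2: the containers.* Consider all triples $(Q,R,\Lambda)$ in which $Q$ and $R$ are disjoint, $|Q|\ge\max(s/2,|R|)$, and $\Lambda$ satisfies (2) and is spanned by vectors $\tilde a|_Q$ of patterns $a$. There are at most $3^n(T+2)^{8n/d}\le e^{Cn\lambda}$ of them. To each we attach the container $\mathcal K=\mathcal K_1\cup\mathcal K_2\cup\{0\}$, where
$$\mathcal K_1=\{\text{chambers }a:\tilde a|_Q\in\Lambda\},\qquad \mathcal K_2=\{a(w):w\ne0\text{ is orthogonal to at least }k\text{ points of }R\}.$$
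By Step 1, some container holds the patterns of all neurons in $I$.

*Step 3: their size.* Put $\beta=|Q|/n$. There is a set $Q_0\subseteq Q$ of $\dim\Lambda\le|Q|/2$ coordinates that determines each vector of $\Lambda$. So a member of $\mathcal K_1$ is determined by its restriction to the complement of $Q\setminus Q_0$. This restriction is a chamber of the smaller dataset. By Lemma 1,
$$|\mathcal K_1|\le T(n-|Q|+|Q_0|)\le e^{-\beta d/4}T.\tag{3}$$

Next, fix $Y\subseteq R$ with $|Y|=k$. The orthogonal complement of these $k$ points has dimension $d+1-k$, and the other $n-k$ points project to it in general position. Its nonzero vectors thus have at most $2\sum_{l\le d-k}\binom{n-1-k}{l}$ patterns. We have
$$\binom{|R|}{k}\le\Big(\frac{|R|}{n-1}\Big)^k\binom{n-1}{k},\qquad \binom{n-1}{k}\binom{n-1-k}{l}=\binom{k+l}{k}\binom{n-1}{k+l}.$$
Summing over $Y$, and using $n\ge33$ and $d-k\le d/8$, we get
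$$\frac{|\mathcal K_2|}{T}\le\Big(\frac{|R|}{n-1}\Big)^k\binom dk\le\Big(\frac{2|R|}{n}\Big)^k\Big(\frac{33}{64}\Big)^{7d/8}(8e)^{d/8}\le2\beta e^{-d/8}.\tag{4}$$
The last step uses $2|R|/n\le\min(1,2\beta)$ and $(33/64)^7\cdot8e<e^{-1}$.

Finally, $T\ge2^{d+1}$ and $T\ge n^2/2$. Hence $T\ge n2^{d/2}$, and $1/T\le\beta e^{-d/8}$. Altogether, $|\mathcal K|/T\le e^{-\beta d/4}+3\beta e^{-d/8}$. By concavity of $1-e^{-t}$ and $d\ge32$,
$$e^{-\beta d/16}-e^{-\beta d/4}\ge e^{-d/16}\,\beta\,(1-e^{-6})\ge3\beta e^{-d/8}.$$
So $|\mathcal K|\le e^{-\beta d/16}T\le e^{-ds/(32n)}T$. ∎

**Proof of Proposition 6 for $d<32$.** For $u\in\mathbb R^n$, put $g_u(z)=\sum_ju_j\sigma(\langle z,x_j\rangle)$. Let $\mathcal K(u)$ be the set of chambers on whose cone $g_u\ge0$. The closed cones are generated by at most $2\binom nd$ rays in total, and $g_u$ is linear on each cone. So $\mathcal K(u)$ depends only on the signs of that many linear forms in $u$. By (1), and since $d<32$, there are at most $e^{Cn\lambda}$ different sets $\mathcal K(u)$.

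Consider a local minimum with residual $u$, and define $Q$ as above. If $w_i$ and $z$ lie in the same closed cone, the one-sided derivative of $\mathcal L$ as $w_i$ moves in direction $z$ is $v_ig_u(z)$. Hence every chamber whose closed cone contains $w_i$ belongs to $\mathcal K(\operatorname{sign}(v_i)u)$.

A chamber $a\in\mathcal K(u)\cap\mathcal K(-u)$ satisfies $\sum_j\tilde a_ju_jx_j=0$. Suppose that two such chambers $a,a'$ agree outside $Q$, and let $w$ lie in the cone of $a$. Then
$$\sum_{j\in Q}u_j(a_j-a'_j)\langle w,x_j\rangle=0 .$$
The $u_j$ with $j\in Q$ have a common sign, and $(a_j-a_j')\langle w,x_j\rangle>0$ whenever $a_j\ne a_j'$. So $a=a'$. The intersection therefore has at most $T(n-|Q|)\le e^{-ds/(4n)}T$ elements.

It follows that one of $\mathcal K(u)$ and $\mathcal K(-u)$ has size at most $\frac12(1+e^{-ds/(4n)})T\le e^{-cds/n}T$, where we used $ds/n<32$. The neurons of the corresponding sign are nonzero, because $0$ lies in every closed cone. So this set contains their patterns. We take as containers all sets $\mathcal K(u)$ obeying this size bound. ∎

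**Proof of Theorem 7 and Corollary 8.** To specify a region in $\mathcal B_s$, choose a sign and a container, and then the $m$ patterns. At least $m/3$ of these lie in the container. Thus
$$|\mathcal B_s|\le2e^{Cn\lambda}\,e^{-cmds/(3n)}\,T_*^m,\tag{5}$$
and Proposition 3 gives the theorem.

For any $y$, every region of $\mathcal U$ contains a local minimum. So the probability of choosing a region in $\mathcal B_{\lceil\epsilon n\rceil}$ is at most $|\mathcal B_{\lceil\epsilon n\rceil}|/|\mathcal U|\le e^{-c\epsilon md}$. The bound on the loss follows from Lemma 2. ∎

**Proof of Proposition 9.** Take $n-s+1$ points in general position, and call the last one $x_*$. Exactly $T(n-s+1)/2$ of their chambers are inactive at $x_*$. Let $X$ be in general position and close to the dataset in which $x_*$ is repeated $s$ times. Each of these chambers then gives a chamber of $X$ that is inactive on the whole cluster.

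Apply the construction of Proposition 3 to the $n-s$ points outside the cluster. Choose each $w$ with $\langle w,x_*\rangle<0$, so that the $a^\pm$ are among the chambers above. Give the remaining neurons any of these chambers. For any $y$, the interior of the resulting region contains a point that fits all labels outside the cluster. The output on the cluster vanishes near this point, so it is a local minimum. It has $s$ misfit points if the labels on the cluster are nonzero. Hence
$$|\mathcal B_s|\ge\big(T(n-s+1)/2\big)^{m-4\lceil n/d\rceil}.$$
With biases, $T_*=T$, so $|\mathcal U|\le T^m$. The claim follows from Lemma 1 and $ds/n\ge1$. ∎

## B Details on exactly global minima

**Proof of Lemma 10.** The misfit points are linearly independent. Given a misfit point $x_j$, choose $z$ with $\langle z,x_j\rangle=1$ that is orthogonal to the other misfit points. The one-sided derivatives of $\mathcal L$ as $w_i$ moves in the directions $\pm z$ are $\pm v_iu_j\sigma'_\pm$. Here $\sigma_\pm'$ are the right and left slopes of $\sigma$ at $\langle w_i,x_j\rangle$. If $\alpha>0$, or if neuron $i$ is active at $x_j$, both slopes are positive. One of the two derivatives is then negative, a contradiction. ∎

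For the rest of this appendix, the inputs are as in Theorem 12. We may assume that $d$ is large, since otherwise the probability bounds are vacuous. Then $d/\lambda$ is also large, as $\lambda\le\log(ed)$.

We use two standard facts (Davidson & Szarek, 2001). A $K$-Lipschitz function of a standard Gaussian vector falls at least $t$ below its mean with probability at most $e^{-t^2/(2K^2)}$. A standard Gaussian $p\times q$ matrix has operator norm above $\sqrt p+\sqrt q+t$ with probability at most $e^{-t^2/2}$.

Let $h=\lceil d/2\rceil$. For $J\subseteq[n]$ of size $h$ and $\xi\in\{\pm1\}^J$, put
$$D_{J,\xi}=\{g:\xi_j\langle g,x_j\rangle\ge0\text{ for all }j\in J\}.$$
Call $J$ *regular* if, for every $\xi$ and every subspace $E$ of codimension at most $c_0d/\lambda$, a standard Gaussian vector of $E$ lies in $D_{J,\xi}$ with probability at most $e^{-c_0d/\lambda}$. This property depends only on $X_J=(x_j)_{j\in J}$.

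**Lemma 15.** *For a small absolute constant $c_0>0$, all $J$ are regular with probability at least $1-Ce^{-cd}$.*

*Proof.* There are at most $e^{d\lambda}$ sets $J$, and $n\le d^2$. By a union bound, with the stated probability, $\|X_J\|^2\le C_1d\lambda$ for all $J$ and $d/2\le\|x_j\|^2\le2d$ for all $j$. Let $\Pi$ be the orthogonal projection onto $E$. If $c_0\le1/(8C_1)$, then
$$\sum_{j\in J}\|\Pi x_j\|^2\ge \frac{hd}2-\frac{c_0d}{\lambda}\,C_1d\lambda\ge \frac{hd}4 .$$
Hence $\sum_{j\in J}\|\Pi x_j\|\ge ch\sqrt d$.

The function $f(g)=\sum_{j\in J}\max(-\xi_j\langle g,x_j\rangle,0)$ on $E$ therefore has Gaussian mean at least $ch\sqrt d$. It is $\sqrt{hC_1d\lambda}$-Lipschitz and vanishes on $D_{J,\xi}$. Concentration gives $\mathbb P(f=0)\le e^{-cd/\lambda}$, with $c$ independent of $c_0$. We take $c_0\le c$. ∎

**Lemma 16.** *There is an absolute constant $C_0$ such that, if $n\ge C_0d$, the following holds with probability at least $1-Ce^{-cd}$. For all $J$ and $\xi$, at most $e^{-cd/\lambda}T$ chambers have their cone inside $D_{J,\xi}$.*

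*Proof.* *Step 1: encoding chambers by lines.* Let $z_1,\dots,z_d$ be vectors in general position together with $X$. For $K\subseteq[n]$ with $|K|\le d$, let $\ell_K$ be the line orthogonal to the points of $K$ and to $z_1,\dots,z_{d-|K|}$. We construct an injection that sends each chamber to a pair consisting of a set $K$ and a ray of $\ell_K$ in its closed cone.

Let $t\le d$ be maximal such that the cone meets $E_t=\{z_1,\dots,z_t\}^\perp$. If $t=d$, take $K=\emptyset$ and the ray of $E_d$ inside the cone, which determines the chamber. Otherwise, by general position, the closed cone meets $E_{t+1}$ only at $0$. Its intersection with one of the two affine spaces $\{w\in E_t:\langle w,z_{t+1}\rangle=\pm1\}$ is then a polytope of dimension $d-t$.

Take the lowest vertex of this polytope for a fixed generic linear functional. The vertex is orthogonal to exactly $d-t$ data points, which form $K$, and it spans the required ray. Only one of the cells around a vertex has it as its lowest point, so the map is injective.

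There are $T(n+1)\le2T$ pairs in total. So the number of chambers inside $D_{J,\xi}$ is at most $2T\pi$, where $\pi=\pi(X)$ is the success probability of the following trial. Draw $K$ uniformly, draw independent standard Gaussian vectors $z_1,\dots,z_d$, and succeed if a ray of $\ell_K$ lies in $D_{J,\xi}$.

*Step 2: moments of $\pi$.* Condition on $X_J$, with $J$ regular. Then $\mathbb E\pi^p$ is the probability that $p$ independent trials on the same random $X$ all succeed. Run the trials in order, revealing each data point when it is first used. Before any trial, at most $pd$ points have been revealed, including those of $J$.

Put $k=\lceil c_0d/\lambda\rceil$. The new set $K$ contains at least $k$ revealed points with probability at most
$$\binom dk\Big(\frac{pd}{n}\Big)^k\le e^{-k},\qquad\text{provided that}\quad \frac nd\ge\frac{e^2p\lambda}{c_0}.\tag{6}$$
Otherwise, let $E$ be the orthogonal complement of the revealed points of $K$. It has codimension at most $c_0d/\lambda$. The other vectors defining $\ell_K$ are fresh Gaussians, so $\ell_K$ is a uniform line in $E$.

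By regularity, each trial succeeds with conditional probability at most $3e^{-c_0d/\lambda}\le e^{-c_0d/(2\lambda)}$. Markov's inequality gives
$$\mathbb P\big(\pi>e^{-c_0d/(4\lambda)}\mid X_J\big)\le e^{-c_0pd/(4\lambda)}.$$
For $p=\lceil12\lambda^2/c_0\rceil$, this is at most $e^{-3d\lambda}$. The proviso in (6) then follows from $n/d\ge C\log^3(en/d)$, which holds when $n/d\ge C_0$. We conclude by Lemma 15 and a union bound over the at most $e^{2d\lambda}$ pairs $(J,\xi)$. ∎

**Proof of Theorem 12.** The inputs are generic almost surely. If $n<C_0d$, the bound follows from Theorem 7 with $s=d+2$, or is trivial if $d+2>n$.

Otherwise, assume the event of Lemma 16, and consider the containers of Appendix A for $s=d+2$. They have $|Q|\ge h$. Fix a small constant $c_2>0$.

- If $|Q|\le c_2d^2/\lambda$, then by (2) the space $\Lambda$ contains at most $2^{\dim\Lambda}\le2^{16c_2d/\lambda}$ vectors of $\{\alpha,1\}^Q$. By Lemma 16, each comes from at most $e^{-cd/\lambda}T$ chambers.
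- If $|Q|>c_2d^2/\lambda$, then (3) and $d^2\ge n$ give $|\mathcal K_1|\le e^{-c_2d/(4\lambda)}T$.

In both cases $|\mathcal K_1|\le e^{-cd/\lambda}T$. The rest of the container has size at most $3e^{-d/8}T$. So every container has size at most $e^{-cd/\lambda}T$, and the argument for (5) gives the stated bound. The two consequences follow from Lemma 10. ∎

## C Details on deep networks

**Proof of Theorem 13.** The hypotheses give $d\ge C\log n$ and $P\le n^2$. In particular $d$ is large, and $\log L$, $\log P$ and $\log d$ are $O(\log n)$. Put $k=\lceil7d/8\rceil$.

Let $h_j\in\mathbb R^{d+1}$ be the output of layer $L-2$ on $x_j$, with a $1$ appended. Let $A'$ be the pattern of the first $L-2$ layers. Given $A'$, each $h_j$ is a polynomial in $\theta$ of degree at most $L$. Applying (1) layer by layer, as in Bartlett et al. (2019), shows that at most $e^{CLP\log n}$ patterns $A'$ occur.

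*Step 1: global minima.* Take the first $L-2$ weight matrices to be coordinate projections, with biases so large that all their neurons are active. For generic $X$, the $h_j$ are then in general position. Proposition 3 gives $|\mathcal U|\ge e^{-Cn\lambda}T^m$.

*Step 2: structure of a local minimum.* Lemma 4 makes no assumption on the data, so it applies to the last hidden layer with $h_j$ in place of $x_j$. Define $S,Q,R,I,\Lambda,Q_0$ and the pinned and loose neurons as in Appendix A.

For fixed $A'$ and $\theta$, the formula for the first $d$ coordinates of $h_j$ is an affine function of $x_j$. It is surjective, because the weight matrices are surjective and $\alpha>0$. So the equations $\sum_{j\in S}B_{ij}u_jh_j=0$ still confine $X$ to codimension at least $rd$. Repeating the proof of Lemma 5 for each $A'$, with $\theta$ among the free variables, gives $rd\le|S|+f+P$ for generic $X$. Therefore
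$$\dim\Lambda\le8(|S|+P)/d\le|S|/4\le|Q|/2 .$$

Choose $\dim\Lambda$ loose neurons whose patterns span $\Lambda$. For the other loose neurons, record the pattern only outside $Q\setminus Q_0$. For all remaining neurons, record the entire pattern. These records determine $\Lambda$, and hence the pattern of the whole last hidden layer.

*Step 3: encoding a record.* Consider a neuron $w$ with pattern $a$, recorded on a set $N\subseteq[n]$. If it is pinned, let $Y$ consist of $k$ elements of its set $Y_i$. Otherwise let $Y=\emptyset$. For $\tau\in(0,\infty)^n$, the polyhedron
$$\big\{z:\ \langle z,h_j\rangle=0\ \ (j\in Y),\quad (2a_j-1)(\langle z,h_j\rangle-\tau_j)\ge0\ \ (j\in N\setminus Y)\big\}$$
contains all large multiples of $w$. Let $z^*$ be its point of least norm.

By the optimality conditions and Carathéodory's theorem, $z^*=\sum_{j\in K\cup Y}\mu_jh_j$ for some $K\subseteq N\setminus Y$, where the $h_j$ with $j\in K\cup Y$ are linearly independent. Moreover, $\langle z^*,h_j\rangle=\tau_j$ and $(2a_j-1)\mu_j>0$ for $j\in K$. Thus $\mu$ solves the Gram system of these vectors with right side $(\tau|_K,0)$. Call $(Y,K)$ the *code* of the neuron.

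For a fixed code, $z^*$ does not involve $\tau_j$ when $j\notin K$. Given $\theta$, we can therefore choose one $\tau$ such that $\langle z^*,h_j\rangle\ne\tau_j$ for all codes and all $j\notin K\cup Y$. The record is then recovered as follows:

- for $j\in Y$, we have $a_j=0$;
- for $j\in K$, the sign of $\mu_j$ gives $a_j$;
- for the other $j\in N$, the sign of $\langle z^*,h_j\rangle-\tau_j$ gives $a_j$.

After multiplication by the positive Gram determinant, these quantities are polynomials in $(\theta,\tau)$ of degree at most $CLd$. They depend only on $A'$ and the code. By (1), once $A'$ and all $m$ codes are fixed, these polynomials attain at most $(CmnLd)^{P+n}$ sign vectors.

*Step 4: counting codes.* Put $\Phi(t)=\sum_{l\le d+1}\binom tl$, and note that $\Phi(n)\le nT$. A neuron with $Y=\emptyset$ and a full record has at most $\Phi(n)$ codes. A partially recorded neuron has at most
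$$\Phi(n-|Q|+|Q_0|)\le e^{-ds/(8n)}\Phi(n)$$
codes, by the argument of Lemma 1. By the computation in (4), a pinned neuron has at most
$$\binom{|R|}{k}\sum_{l\le d+1-k}\binom{n-k}{l}\le2^{-k}\binom{d+1}{k}\Phi(n)\le e^{-d/8}\Phi(n)$$
codes. At least $m/3-8(n+P)/d$ neurons are of one of the last two kinds.

There are at most $4^n$ choices of $(Q,R,Q_0)$, and at most $3^m$ ways to assign the three kinds to the neurons. Hence
$$|\mathcal B_s|\le e^{CLP\log n}\,4^n\,(CmnLd)^{P+n}\,(3nT)^m\exp\Big(n+P-\frac{mds}{24n}\Big).$$
Since $ds/n\ge C\log n$, we have $(3n)^m\le e^{mds/(48n)}$. Comparing with Step 1 proves the theorem. ∎

## D Details on the volume of activation regions

**Proof of Theorem 14.** We may assume that $n$, and hence $d$, is large. Assume the event in the proof of Lemma 15.

If no preactivation vanishes at a local minimum, all sets $Y_i$ are empty. The patterns of the neurons in $I$ then lie in $\mathcal K_1$. Since $|Q|\ge h$, regularity with $E=\mathbb R^{d+1}$ and (2) show that the cones of $\mathcal K_1$ have total Gaussian measure at most
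$$2^{8n/d}e^{-c_0d/\lambda}\le e^{-c_0d/(2\lambda)},$$
where we used $d^2\ge Cn\lambda$. Summing over containers gives $\operatorname{vol}(\mathcal B_{d+2}^\circ)\le\exp(Cn\lambda-cmd/\lambda)$.

It remains to bound $\operatorname{vol}(\mathcal U)$ from below. In the proof of Proposition 3, take $w$ to be a unit vector orthogonal to the block $J$ and depending only on $X_J$. With probability at least $1-C/n$, the following hold for all blocks:

- $|\langle w,x_j\rangle|\ge n^{-3}$ for all $j\notin J$;
- each point of $J$ is at distance at least $n^{-3}$ from the span of the other points of $J$;
- $\|x_j\|\le n$ for all $j$.

Let $z$ be the sum of the dual basis of $X_J$ in its span, so that $\|z\|\le n^4$. All preactivations of $w\pm n^{-9}z$ have absolute value at least $n^{-9}$. So the cone of each $a^\pm$ contains an open ball of radius $n^{-10}$ around a vector of norm at most $2$. Its Gaussian measure is therefore at least $(n^{-10}/3)^{d+1}$.

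Prescribing $4\lceil n/d\rceil$ such patterns gives $\operatorname{vol}(\mathcal U)\ge e^{-Cn\log n}$, and the theorem follows. ∎
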